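Claude

*Autonomous unpublished manuscript*

UDC 004.93'1:519.157

# A Short Proof of the Sufficient Condition for Partial Optimality in (max, +) Labeling Problems

Дано короткое доказательство условия частичной оптимальности Ковтуна для конечных (max, +)-задач разметки со вспомогательной супермодулярной задачей. Супермодулярность используется лишь на одном шаге, а решёточное свойство множества оптимальных разметок не требуется.

A short proof is given of Kovtun's partial optimality condition for finite (max, +) labeling problems with an auxiliary supermodular problem. Supermodularity is used in a single step, and the lattice property of the set of optimal labelings is not needed.

Наведено коротке доведення умови часткової оптимальності Ковтуна для скінченних (max, +)-задач розмітки з допоміжною супермодулярною задачею. Супермодулярність використовується лише на одному кроці, а ґраткова властивість множини оптимальних розміток не потрібна.

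## Introduction

Segmentation, stereo matching and image restoration are often posed as (max, +) labeling problems. Such problems are NP-hard in general, yet some labels can often be excluded from all optimal labelings.

A method of doing so was developed by Kovtun in [1, 2]. The given problem is compared with an auxiliary supermodular problem. Suppose that raising any labeling to the lowest auxiliary optimum gains at least as much in the given problem as in the auxiliary one. Theorem 1 of [2] states that this optimum then bounds every solution of the given problem from below.

In [3] Shekhovtsov and Hlaváč restated the argument in terms of autarkies, and in [4] the method was placed in the framework of improving mappings. A faster algorithm for the Potts model was found in [5].

The proofs in [2] and [3] are the closest to the present one, and they are already short. Both have two stages. The first is the classical lattice property of the optima of a supermodular function (see Topkis [6]), from which the existence of the lowest optimum is deduced. In the second stage supermodularity is applied again, to obtain a strict inequality that is carried over to the given problem.

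This paper shows that the first stage can be omitted. A single implication yields both the existence of the lowest optimum and the bound for the given problem. No earlier result is used in the proof.

The tools themselves are known. Choosing a minimal optimum and intersecting it with a competitor is the usual uncrossing device of cut theory; compare the isolation lemma in [7]. Reading supermodularity as an implication between two comparisons is the idea of quasisupermodularity of Milgrom and Shannon [8], and a related one-step argument appears in [9, Lemma 3.1]. The contribution here is the arrangement in which one such step proves the whole theorem.

## The basic notions

We keep the terminology of [2]. ***A vision field*** $T$ is a finite set of ***pixels***, and $L=\{1,\dots,l\}$ is ***the label set***. ***A labeling*** $k\in L^T$ assigns a label $k_t$ to each pixel $t$. Its restriction to $\tau\subseteq T$ is written $k_\tau$. For a family $\Psi\subseteq 2^T$ and functions $g_\tau:L^\tau\to\mathbb R$, ***the quality*** of $k$ is

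$$Q(k)=\sum_{\tau\in\Psi}g_\tau(k_\tau). \tag{1}$$

***The (max, +) problem*** asks for ***an optimal labeling***, that is, one of the greatest quality. The form (1) plays no part below, so $Q$ may be any real function on $L^T$.

## Supermodular functions and the lowest labeling

Labelings are compared pixel by pixel: $k\ge k'$ means that $k_t\ge k'_t$ for all $t\in T$. The pixelwise maximum and minimum are written $k\cup k'$ and $k\cap k'$. Thus $k\ge k'$ is the same as $k\cap k'=k'$.

A function $\widehat Q:L^T\to\mathbb R$ is ***supermodular*** when all labelings $k,k'$ satisfy

$$\widehat Q(k)+\widehat Q(k')\le \widehat Q(k\cup k')+\widehat Q(k\cap k'). \tag{2}$$

***The lowest labeling*** of $\widehat Q$ is the pixelwise minimum of all its optimal labelings:

$$k^{low}=\bigcap_{k\,\in\,\arg\max\widehat Q}k. \tag{3}$$

We do not take for granted that $k^{low}$ is optimal for $\widehat Q$. This will come out of the proof.

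## The main result

***Theorem* 1 (Kovtun [2]).** *Let $Q:L^T\to\mathbb R$ be arbitrary, let $\widehat Q:L^T\to\mathbb R$ be supermodular, and let $k^{low}$ be given by* (3). *Suppose that every labeling $k$ with $k\cap k^{low}\ne k^{low}$ satisfies*

$$Q(k\cup k^{low})-Q(k)\ \ge\ \widehat Q(k\cup k^{low})-\widehat Q(k). \tag{4}$$

*Then every optimal labeling $k^*$ of $Q$ satisfies $k^*_t\ge k^{low}_t$ in all pixels $t\in T$.*

**Proof.** Among the optimal labelings of $\widehat Q$ choose one, $m$, with the smallest sum of labels. For every labeling $k$,

$$\widehat Q(k\cup m)\le\widehat Q(k)\quad\Longrightarrow\quad k\ge m. \tag{5}$$

Indeed, the premise and (2) give $\widehat Q(k\cap m)\ge\widehat Q(m)$. So the labeling $k\cap m\le m$ is also optimal, and it equals $m$ by the choice of $m$.

Every optimal labeling of $\widehat Q$ satisfies the premise of (5), hence $m=k^{low}$. If $k^*\not\ge m$, then (4) gives

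$$\widehat Q(k^*\cup m)-\widehat Q(k^*)\le Q(k^*\cup m)-Q(k^*)\le 0,$$

which contradicts (5). ∎

## Comparison with the earlier proofs

Written out in full, the argument of [2, 3] has four steps.

- **A.** If $k$ and $k'$ are optimal for $\widehat Q$, then (2) gives
$$\widehat Q(k\cap k')\ge\widehat Q(k)+\widehat Q(k')-\widehat Q(k\cup k')\ge\widehat Q(k).$$
So the set of optimal labelings is closed under $\cap$.

- **B.** By induction, the minimum of any nonempty family of optimal labelings is optimal. In particular, $k^{low}$ is optimal.

- **C.** If $k\not\ge k^{low}$, then $k\cap k^{low}$ is not optimal, by (3). Step B and a second application of (2) give
$$\widehat Q(k\cup k^{low})-\widehat Q(k)\ge\widehat Q(k^{low})-\widehat Q(k\cap k^{low})>0.$$

- **D.** By (4), such a labeling has $Q(k\cup k^{low})>Q(k)$, so it is not optimal for $Q$.

In [2], steps A and B are stated without details where the lowest labeling is introduced. Step C is Lemma 1 there, and step D is Lemma 2 together with the proof of the theorem. In [3], steps A–C are summarized in Section 1.5, and step D is Theorem 1 together with Section 1.4.

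Implication (5) is the computation of step C in contrapositive form, carried out for $m$ in place of $k^{low}$. This substitution is what shortens the proof. The labeling $m$ is optimal by its choice, so the computation needs no preparation. The optimality of $k^{low}$, formerly a prerequisite of the computation, becomes an immediate case of it. The closure argument and the induction are replaced by the choice of $m$ and one sentence, and (2) is invoked in one place instead of two.

This is the whole saving. If the optimality of $k^{low}$ is quoted as a known theorem, what remains of the earlier proof is about as long as the complete proof above.

The intermediate result needed in [3] is also retained. Since $m=k^{low}$, relations (4) and (5) give $Q(k\cup k^{low})>Q(k)$ for every $k\not\ge k^{low}$, which is the strong autarky property.

## The proof applies where the lattice property fails

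One may ask whether step A is merely concealed in the new proof. It is not: inequality (2) was used only for pairs containing $m$, and these inequalities do not imply step A. The same proof, word for word, gives the following statement.

***Theorem* 2.** *Let $Q,\widehat Q:L^T\to\mathbb R$ be arbitrary, let $k^{low}$ be given by* (3), *and let $m$ be an optimal labeling of $\widehat Q$ with the smallest sum of labels. Suppose that* (2) *holds for $k'=m$ and all $k$, and that* (4) *holds for all $k\not\ge k^{low}$. Then $m=k^{low}$, and every optimal labeling $k^*$ of $Q$ satisfies $k^*\ge m$.*

For example, take two pixels and three labels. Let $\widehat Q(i,j)$ be the entry in row $i$ and column $j$ of the matrix

$$\begin{pmatrix}1&0&1\\ 2&1&2\\ 2&2&2\end{pmatrix}. \tag{6}$$

Here $m=(2,1)$. For $k\ge m$, both sides of (2) with $k'=m$ are identical. The remaining labelings are $k=(1,j)$, and for them (2) reads

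$$\widehat Q(1,j)+2\le\widehat Q(2,j)+1,$$

which holds with equality. So Theorem 2 excludes label 1 in the first pixel for every $Q$ that satisfies (4). Step A, however, is false for (6): the labelings $(2,3)$ and $(3,2)$ are optimal, while their minimum $(2,2)$ is not.

## Supermodularity and finiteness cannot be dropped

Apart from hypothesis (4), the proof of Theorem 1 appeals once to supermodularity and once to finiteness, in the choice of $m$. The theorem fails if either assumption is simply removed.

- **Supermodularity.** Take two pixels and two labels. Let $\widehat Q$ equal 1 at $(2,1)$ and 0 elsewhere, so that $k^{low}=(2,1)$. Let $Q$ equal 0 at $(1,1)$ and 1 elsewhere. Condition (4) reads $1\ge1$ at $(1,1)$ and $0\ge0$ at $(1,2)$. Yet $(1,2)$ is optimal for $Q$, and $(1,2)\not\ge k^{low}$.

- **Finiteness.** Take one pixel with the label set $[-1,1]$, and read (3) as an infimum. Every function on this set is supermodular. Let $\widehat Q(k)=1$ for $k>0$ and $\widehat Q(k)=0$ otherwise, so that $k^{low}=0$. The function $Q\equiv0$ satisfies (4), yet the label $-1$ is optimal for it.

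## Conclusion

Kovtun's sufficient condition has been proved directly from the definitions, under its original hypotheses, for any finite number of pixels and labels and for terms of any order. The proof consists of one extremal choice and one implication, applied first to the optima of the auxiliary problem and then to those of the given problem. The lattice property of the optimal labelings is not required.

The constructions of auxiliary problems in [1, 2] depend only on the statement of the theorem and are unaffected. How to choose an auxiliary problem that excludes many labels is a separate question, which is not considered here.

1. *Kovtun I.* Partial optimal labeling search for a NP-hard subclass of (max, +) problems // DAGM-Symposium. – 2003. – P. 402–409.
2. *Kovtun I.* Sufficient condition for partial optimality for (max, +)-labeling problems and its usage // Control Systems and Computers. – 2011. – N 2.
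3. *Shekhovtsov A., Hlaváč V.* On partial optimality by auxiliary submodular problems // arXiv:1109.1149. – 2011.
4. *Shekhovtsov A.* Maximum persistency in energy minimization // arXiv:1404.3653. – 2014.
5. *Gridchyn I., Kolmogorov V.* Potts model, parametric maxflow and k-submodular functions // arXiv:1310.1771. – 2013.
6. *Topkis D.M.* Minimizing a submodular function on a lattice // Operations Research. – 1978. – **26**(2). – P. 305–321.
7. *Dahlhaus E., Johnson D.S., Papadimitriou C.H., Seymour P.D., Yannakakis M.* The complexity of multiterminal cuts // SIAM J. on Computing. – 1994. – **23**(4). – P. 864–894.
8. *Milgrom P., Shannon C.* Monotone comparative statics // Econometrica. – 1994. – **62**(1). – P. 157–180.
9. *Fujishige S., Mizutani R.* A note on ordinal submodularity // arXiv:2602.16203. – 2026.
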